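\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\NA}{NA}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Exact Representer Theorems in Non-reflexive Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-reflexive Banach space the representer theorem holds in general only approximately. The usual way to make it exact is to sample with functionals from a predual, but a change of norm can destroy every predual. We ask when, whatever equivalent norm is used for regularisation, there is a closed infinite dimensional space of sampling functionals for which the exact theorem holds for all data. We prove that $\ell^1$ has this property. More generally, a separable infinite dimensional space with the Radon--Nikod\'ym property has it if and only if it is reflexive or contains a complemented copy of $\ell^1$. The same condition decides whether the norm attaining functionals contain a closed infinite dimensional subspace for every equivalent norm. The space $L^1$ is at the opposite extreme. It has norms arbitrarily close to the usual one such that, for any finitely many functionals, an exact solution exists only for outputs on countably many lines. Thus $L^1$, and in fact every separable space containing it, can be renormed to have no proximinal subspace of finite codimension greater than one.
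\end{abstract}

\section{Introduction}
Many learning methods estimate a function from finitely many measurements by solving a regularisation problem
\[\inf\{\mathcal{E}((L_i(f),y_i)_{i=1}^m)+\lambda\Omega(f) : f\in\B\}.\]
Here $\B$ is a real Banach space, $L_i\in\B^*$ are the sampling functionals, $y_i\in\R$ the outputs, $\mathcal E$ an error function, $\Omega$ a regulariser and $\lambda>0$. Fixing the sampled values leads to the regularised interpolation problem
\begin{equation}\label{eq:int}
\inf\{\Omega(f) : f\in\B,\ L_i(f)=y_i,\ i=1,\dots,m\},
\end{equation}
on which we concentrate. A representer theorem provides a solution $f_0$ with
\begin{equation}\label{eq:rep}
J(f_0)\cap\spn\{L_1,\dots,L_m\}\neq\emptyset,
\end{equation}
where $J(f)=\{L\in\B^*: L(f)=\norm{f}^2=\norm{L}^2\}$ is the duality mapping. The question of which regularisers allow this was studied in Hilbert spaces by Argyriou, Micchelli and Pontil~\cite{AMP} and Dinuzzo and Sch\"olkopf~\cite{DS}, and in reflexive spaces by Schlegel~\cite{S1}.

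Without reflexivity there may be no interpolant satisfying \eqref{eq:rep}. Schlegel~\cite{S2} observed that one exists for all attainable outputs precisely when $Z=\bigcap_i\ker L_i$ is proximinal, that is, when every point of $\B$ has a nearest point in $Z$. For the remaining cases he introduced approximate representer theorems, with $\ell^1$ and $L^1$ as the main examples. This raises the question of whether approximation is forced by the space, or can be avoided by choosing the sampling functionals well.

The standard way to avoid it is to assume that $\B$ is isometrically a dual space and that the $L_i$ lie in its predual, see Unser~\cite{U}, Wang and Xu~\cite{WX} and de la Higuera, Herrera and Velasco~\cite{HHV}. This assumption is sensitive to the choice of regulariser, since by Davis and Johnson~\cite{DJ} every non-reflexive space has an equivalent norm with no isometric predual. Read~\cite{R} even found a norm on $c_0$ with no proximinal subspace of finite codimension greater than one, and Rmoutil~\cite{Rm} showed that its norm attaining functionals contain no plane. Kadets, L\'opez, Mart\'in and Werner~\cite{KLMW} extended this to every subspace of $\ell^\infty$ containing a copy of $c_0$. Mart\'in~\cite{M} constructed a space whose norm attaining functionals meet each plane in at most two lines. Closed subspaces of norm attaining functionals, and their relation to dual quotients, were studied by Bandyopadhyay and Godefroy~\cite{BG}. None of these results decides what happens under arbitrary renormings of $\ell^1$ or $L^1$.

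We show that these two spaces behave in opposite ways. Every equivalent norm on $\ell^1$ admits a closed space of sampling functionals, isomorphic to $c_0$, for which the representer theorem is exact for all data. It is an isometric predual of a quotient of the given space. Among separable non-reflexive spaces with the Radon--Nikod\'ym property, a complemented copy of $\ell^1$ is necessary and sufficient for such a result (Theorem~\ref{thm:main}). In $L^1$, adding a small Gaussian kernel term to the norm already destroys exactness for every pair of independent functionals. A stronger failure occurs after renorming in every separable space containing $L^1$ (Theorem~\ref{thm:L1}). To our knowledge these are the first examples of Read's phenomenon in spaces that do not contain $c_0$.

\section{Exact representer theorems}
We write $B_X$ for the closed unit ball of $X$, regard $\B$ as a subspace of $\B^{**}$, and denote the norm attaining functionals by $\NA(\B)$.

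\begin{definition}[Exact subspace]
An \emph{exact solution} for the data $(L_i,y_i)_{i=1}^m$ is an interpolant $f_0$ satisfying \eqref{eq:rep}. A linear subspace $W\subset\B^*$ is \emph{exact} if an exact solution exists for all $m$, all $L_1,\dots,L_m\in W$ and all outputs that can be interpolated.
\end{definition}

The exact solutions are the interpolants of minimal norm. Indeed, if $L\in J(f_0)\cap\spn\{L_i\}$ and $f$ is any interpolant, then $\norm{f_0}^2=L(f)\le\norm{f_0}\norm{f}$. Conversely, if $\norm{f_0}=\dist(f_0,Z)$, the Hahn--Banach theorem gives an element of $J(f_0)$ in $Z^\perp=\spn\{L_i\}$.

On an exact subspace the representer theorem therefore holds for every regulariser that is a nondecreasing function of the norm. For data without an exact solution it holds for no regulariser at all. Taking $m=1$ shows that an exact subspace lies in $\NA(\B)$.

\subsection{Existence of exact subspaces}
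Recall that $\B$ has the \emph{Radon--Nikod\'ym property} (RNP) if every nonempty bounded set $C\subset\B$ has slices $\{f\in C: u(f)>\sup_C u-\rho\}$, with $u\in\B^*$ and $\rho>0$, of arbitrarily small diameter. The property does not depend on the equivalent norm. It holds in reflexive spaces and in separable dual spaces such as $\ell^1$.

Minimal norm interpolation can always be solved in $\B^{**}$, so our task is to bring the solution back to $\B$. The first lemma reduces this to avoiding countably many sets. It is a form of a theorem of Ghoussoub and Maurey~\cite{GM1,GM2}, and we prove the version we need in Appendix~\ref{app:GM}.

\begin{lemma}\label{lem:GM}
Let $\B$ be separable with the RNP and let $G_0\subset B_{\B^*}$ be countable. There are a countable set $G$ with $G_0\subset G\subset B_{\B^*}$, sets $K_1,K_2,\ldots\subset B_{\B^{**}}$ and numbers $d_j>0$ such that:
\begin{enumerate}[(i)]
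\item every $z\in B_{\B^{**}}\setminus\bigcup_jK_j$ agrees on $G$ with some $f\in B_\B$;
\item for every $j$ and every finite $P\subset\B$ there is $u\in G$ with $u(f)\ge z(u)+d_j$ for all $f\in P$ and $z\in K_j$.
\end{enumerate}
\end{lemma}

If a family of functionals is almost normed by one finite set $P$, then by (ii) a single small perturbation keeps all their maximisers out of $K_j$. The unit sphere of an infinite dimensional space is never such a family. The next lemma shows that a copy of $c_0$ in $\B^*$ supplies large families that are. Its proof adapts the method by which James~\cite{Ja} showed that $c_0$ cannot be distorted.

Suppose that $e_j\in\B^*$ and $\kappa>0$ satisfy
\begin{equation}\label{eq:c0}
\kappa\norm{c}_\infty\le\Big\lVert\sum_jc_je_j\Big\rVert\le\norm{c}_\infty\qquad(c\in c_0),
\end{equation}
and put $R_N=\{\sum_{j>N}c_je_j : c\in B_{c_0}\}$.

\begin{lemma}\label{lem:flat}
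Let $Q\subset\B^*$ be compact and $\delta>0$. For every sufficiently large $N$ there are $N'>N$, a block $b=\sum_{N<j\le N'}\pm e_j$ and a finite set $P\subset B_\B$ such that every functional
\[M=L+t(b+r),\qquad L\in Q,\quad |t|\le1,\quad r\in R_{N'},\]
satisfies $\max_{f\in P}M(f)\ge\norm{M}-\delta$.
\end{lemma}

\begin{proof}
Let $\eta=\delta/8$ and $\beta_N(f)=\sum_{j>N}|e_j(f)|$, so that $\beta_N(f)\le\norm f$. The functions
\[\varphi_N(L,t)=\sup_{f\in B_\B}\big[L(f)+|t|\beta_N(f)\big]\]
are $1$-Lipschitz for the norm $\norm{L}+|t|$ and decrease to a limit $\varphi$. Hence $\varphi_N\le\varphi+\eta$ on $Q\times[-1,1]$ for all large $N$. Fix such an $N$ and an $\eta$-net $(L_i,t_i)_{i=1}^p$ of $Q\times[-1,1]$.

Starting with $N_0=N$, choose successively $f_i\in B_\B$ and $N_i>N_{i-1}$ with
\[L_i(f_i)+|t_i|\beta_{N_{i-1}}(f_i)>\varphi(L_i,t_i)-\eta,\qquad\beta_{N_i}(f_i)<\eta.\]
Comparing the first inequality with $\varphi_N\le\varphi+\eta$ gives
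\[|t_i|\big(\beta_N(f_i)-\beta_{N_{i-1}}(f_i)\big)<2\eta.\]
For $N_{i-1}<j\le N_i$ choose the sign of $e_j$ in $b$ so that $\pm t_ie_j(f_i)\ge0$. Put $N'=N_p$ and $P=\{f_1,\dots,f_p\}$.

Let $r\in R_{N'}$ and $M_i=L_i+t_i(b+r)$. Since $b+r\in R_N$, we have $\norm{M_i}\le\varphi(L_i,t_i)+\eta$. Splitting the coordinates at $N_{i-1}$ and $N_i$ gives
\begin{align*}
M_i(f_i)&\ge L_i(f_i)+|t_i|\beta_{N_{i-1}}(f_i)-|t_i|\big(\beta_N(f_i)-\beta_{N_{i-1}}(f_i)\big)-2\beta_{N_i}(f_i)\\
&\ge\varphi(L_i,t_i)-5\eta\ \ge\ \norm{M_i}-6\eta.
\end{align*}
A general $M$ is within $\eta$ of some $M_i$ with the same $r$, and then $M(f_i)\ge\norm M-8\eta$.
\end{proof}

\begin{theorem}\label{thm:exist}
Let $\B$ be a separable Banach space with the RNP which contains a complemented copy of $\ell^1$. For every equivalent norm on $\B$ there is a closed exact subspace $W\subset\B^*$ isomorphic to $c_0$. Moreover, with $W_\perp=\bigcap_{L\in W}\ker L$, restriction to $W$ identifies $\B/W_\perp$ isometrically with $W^*$.
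\end{theorem}

\begin{proof}
Fix the norm. As $\ell^1$ is complemented in $\B$, the dual contains a sequence $(e_j)$ satisfying \eqref{eq:c0}. Apply Lemma~\ref{lem:GM} with $G_0=\{e_j:j\in\N\}$.

\medskip\noindent\textbf{Part 1:} \textit{Construction of $W$.}\\
List all quadruples $(k,i,j,\theta)$ with $k\in\N$, $1\le i,j\le k$ and $\theta=\pm1$ as $(k_n,i_n,j_n,\theta_n)_{n\in\N}$, with $k_n$ nondecreasing. Define
\[\gamma_1=\kappa/4,\qquad\delta_n=\gamma_nd_{j_n}/4,\qquad\gamma_{n+1}=\tfrac12\min\{\gamma_n,\delta_n\}.\]
Then $\sum_n\gamma_n\le\kappa/2$ and $\sum_{l>n}\gamma_l\le\delta_n$.

We define finite rank operators $T_n\colon c_0\to\B^*$, starting from $T_0=0$. At step $n$ apply Lemma~\ref{lem:flat} with $Q=\overline{T_{n-1}(B_{c_0})}$, with $\delta=\delta_n$, and with $N$ beyond all earlier blocks. This gives $N_n'$, a block $b_n$ and a finite set $P_n$. Let $u_n\in G$ be given by Lemma~\ref{lem:GM}(ii) for $K_{j_n}$ and $P_n$, and set
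\[T_nc=T_{n-1}c+c_{k_n}b_n+\gamma_n\theta_nc_{i_n}u_n.\]
The blocks are disjoint, and every $k$ occurs among the $k_n$ a finite, nonzero number of times. So $\sum_nc_{k_n}b_n$ converges, with norm between $\kappa\norm c_\infty$ and $\norm c_\infty$. The remaining terms have total norm at most $\frac\kappa2\norm c_\infty$. Hence $Tc=\lim_nT_nc$ defines an isomorphic embedding. Its range $W$ lies in the closed span of $G$.

\medskip\noindent\textbf{Part 2:} \textit{If $0\ne L\in W$ and $z\in K_j$, then $z(L)<\norm L$.}\\
We may assume $L=Tc$ with $\norm c_\infty=1$. Pick $i$ with $\theta:=c_i=\pm1$. As $c\in c_0$, there is $k\ge\max\{i,j\}$ with $|c_k|=\max_{l\ge k}|c_l|$. Let $n$ be the index of $(k,i,j,\theta)$. By the choice of $k$ we have $\sum_{l>n}c_{k_l}b_l=c_kr$ for some $r\in R_{N_n'}$. Therefore
\[L=M+\gamma_nu_n+M',\qquad M=T_{n-1}c+c_k(b_n+r),\qquad\norm{M'}\le\delta_n.\]
Some $f\in P_n$ satisfies $M(f)\ge\norm M-\delta_n\ge z(M)-\delta_n$. It follows that
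\[\norm L-z(L)\ge L(f)-z(L)\ge-\delta_n+\gamma_nd_j-2\delta_n=\delta_n>0.\]

\medskip\noindent\textbf{Part 3:} \textit{Exactness.}\\
Let $L_1,\dots,L_m\in W$ and $E=\spn\{L_i\}$. Outputs that can be interpolated define a linear functional $y$ on $E$ with $y(L_i)=y_i$. If $y=0$ take $f_0=0$. Otherwise scale so that $\norm y=1$, choose $L\in E$ with $y(L)=\norm L=1$, and extend $y$ to $z\in B_{\B^{**}}$. By Part 2, $z$ lies in no $K_j$. So it agrees on $G$, and hence on $W$, with some $f_0\in B_\B$. This $f_0$ interpolates the data, and $L(f_0)=1$ shows $L\in J(f_0)$.

The same argument shows that every norm attaining functional of norm one on $W$ comes from a point of $B_\B$. By the Bishop--Phelps theorem the image of $B_\B$ is dense in $B_{W^*}$. As in the proof of the open mapping theorem, restriction then maps the open unit ball of $\B$ onto that of $W^*$. This is the last assertion.
\end{proof}

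\subsection{Spaces without a complemented $\ell^1$}
We now show that the copy of $c_0$ in $\B^*$ was necessary. The starting point is Fonf's theorem that an infinite dimensional space contains $c_0$ if countably many functionals suffice to attain the norm of each of its points, see~\cite{FLP}. We would like a unit ball on which functionals attain their norm only if they do so at one of countably many vertices. The symmetry of the ball prevents this in our construction, but we can confine the exceptions to the zero set of an odd function which vanishes on no plane.

Let $\B$ be separable and non-reflexive, let $(q_n)$ be dense in $B_\B$, and put
\[|L|_2=\Big(\sum_{n\ge1}4^{-n}L(q_n)^2\Big)^{1/2}\le\norm L.\]
The following lemma is proved in Appendix~\ref{app:tau}.

\begin{lemma}\label{lem:tau}
There is a weak* lower semicontinuous sublinear function $\tau$ on $\B^*$ with $0\le\tau\le4|\cdot|_2$ such that $L\mapsto\tau(L)-\tau(-L)$ is not linear on any two dimensional subspace.
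\end{lemma}

By the bipolar theorem $\omega=\norm{\cdot}+\tau$ is the support function of a closed convex set $A\subset5B_\B$. Let $(a_j)$ be dense in $A$. Since $\B$ is not reflexive, it contains a bounded sequence $(x_n)$ with no weakly convergent subsequence. By Rosenthal's $\ell^1$ theorem~\cite{LT}, after passing to a subsequence and scaling, one of the following holds:
\begin{enumerate}[(a)]
\item $\norm{\sum c_nx_n}\ge10\sum|c_n|$ for all finite sums;
\item $x_n$ converges weak* to some $\xi\in\B^{**}$ with $\dist(\xi,\B)>5$.
\end{enumerate}
In case (a) let $\xi$ be any weak* cluster point of $(x_n)$. We call the points of
\[V=\{\pm(x_n+a_j) : j\le n\}\]
\emph{vertices}, with \emph{index} $n$ and \emph{sign} $\pm$, and put $\sigma(L)=\sup_{v\in V}L(v)$. Letting $n\to\infty$ for fixed $j$, and then taking the supremum over $j$, gives
\begin{equation}\label{eq:lower}
\sigma(L)\ge\xi(L)+\omega(L),\qquad\sigma(L)\ge-\xi(L)+\omega(-L).
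\end{equation}
Thus $\sigma\ge\norm\cdot$. So $\overline{\conv}\,V$ is the unit ball of an equivalent norm $\norm\cdot_V$, whose dual norm is $\sigma$. Finally let
\[\alpha(L)=2\xi(L)+\tau(L)-\tau(-L).\]

\begin{lemma}\label{lem:vertex}
If $L\in\NA(\B,\norm\cdot_V)$ and $L(v)<\sigma(L)$ for all $v\in V$, then $\alpha(L)=0$.
\end{lemma}

\begin{proof}
Let $L(f)=\sigma(L)$, where $f=\lim f_k$ and each $f_k$ is a convex combination of vertices. Put $\eps_k=(\sigma(L)-L(f_k))^{1/2}\to0$. The vertices with $L(v)<\sigma(L)-\eps_k$ have total weight at most $\eps_k$ in $f_k$. After deleting them and renormalising we still have $f_k\to f$, and every vertex in $f_k$ satisfies $L(v)\ge\sigma(L)-\eps_k$. There are finitely many vertices of each index and none is a maximiser, so the least index in $f_k$ tends to infinity.

We claim that for large $k$ the combination $f_k$ contains vertices of both signs whose indices $n_k,n_k'$ satisfy $L(x_{n_k}-x_{n_k'})\to0$.

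\smallskip\noindent\textbf{Case (a):} Suppose that for infinitely many $k$ no index occurs in $f_k$ with both signs. Among these there are arbitrarily large $k,k'$ for which $f_k$ and $f_{k'}$ use disjoint sets of indices. Then $\norm{f_k-f_{k'}}\ge20-10$, which contradicts convergence. So we may take $n_k=n_k'$.

\smallskip\noindent\textbf{Case (b):} Suppose that for infinitely many $k$ only one sign occurs. Taking weak* limits gives $\norm{f-\xi}\le5$ or $\norm{f+\xi}\le5$, a contradiction. So both signs occur, and the claim follows because $L(x_n)$ converges.

\smallskip
Adding the values of $L$ at these two vertices gives
\[2\sigma(L)-2\eps_k\le L(x_{n_k}-x_{n_k'})+\omega(L)+\omega(-L).\]
Hence $2\sigma(L)\le\omega(L)+\omega(-L)$, and both inequalities in \eqref{eq:lower} are equalities. Subtracting them gives $\alpha(L)=0$.
\end{proof}

We use two theorems of Bessaga and Pe\l czy\'nski~\cite{BP}. In a Banach space not containing $c_0$, a series whose signed partial sums are uniformly bounded converges unconditionally. If $\B^*$ contains $c_0$, then $\B$ contains a complemented copy of $\ell^1$.

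\begin{theorem}\label{thm:nec}
Every separable non-reflexive Banach space has an equivalent norm for which every closed infinite dimensional subspace of norm attaining functionals contains a copy of $c_0$.
\end{theorem}

\begin{proof}
We use $\norm\cdot_V$. Let $W\subset\B^*$ be closed and infinite dimensional with no copy of $c_0$. We follow Fonf's argument, while keeping control of $\alpha$, to find $w\in W$ which does not attain its norm.

By Lemma~\ref{lem:tau} there is $w_0\in W$ with $\alpha(w_0)\ne0$, and we may assume $\mu_0:=\sigma(w_0)<1$. Put $\eta=|\alpha(w_0)|/9$ and enumerate $V=\{v_1,v_2,\dots\}$. Choose successively $w_k\in W$ with
\begin{gather*}
\xi(w_k)=w_k(v_1)=\dots=w_k(v_k)=0,\qquad|w_k|_2\le2^{-k}\eta\,\sigma(w_k),\\
\mu_k:=\max_\pm\sigma(w_0\pm w_1\pm\dots\pm w_k)\in(1-1/k,1).
\end{gather*}
The first line holds on a subspace of finite codimension, since we may also require $w_k$ to vanish on sufficiently many $q_n$. The second is then achieved by scaling a nonzero element of that subspace, because $\mu_{k-1}<1$.

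Every sum $\pm w_1\pm\dots\pm w_k$ is half the difference of two points occurring in the definition of $\mu_k$, so its $\sigma$-norm is less than $1$. In particular $\sigma(w_k)<1$, and $\sum w_k$ converges unconditionally. The set of all sums $w_0+\sum_{k\ge1}\pm w_k$ is therefore a compact subset of $W$. The maximum of $\sigma$ on it is at most $1$, and by convexity it is at least every $\mu_k$. So one such sum $w$ has $\sigma(w)=1$.

For every $j$ we have $w(v_j)\le\mu_{j-1}<1$, as the terms with $k\ge j$ vanish at $v_j$. Also $\xi(w)=\xi(w_0)$, so
\[|\alpha(w)-\alpha(w_0)|\le8|w-w_0|_2\le8\eta<|\alpha(w_0)|.\]
Thus $\alpha(w)\neq0$, and by Lemma~\ref{lem:vertex} $w$ does not attain its norm.
\end{proof}

Together the two constructions give our main result.

\begin{theorem}\label{thm:main}
For a separable infinite dimensional Banach space $\B$ with the RNP the following are equivalent.
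\begin{enumerate}[(i)]
\item For every equivalent norm there is a closed infinite dimensional exact subspace of $\B^*$.
\item For every equivalent norm $\NA(\B)$ contains a closed infinite dimensional subspace.
\item $\B$ is reflexive or contains a complemented copy of $\ell^1$.
\end{enumerate}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) hold without the RNP.
\end{theorem}

\begin{proof}
Exact subspaces lie in $\NA(\B)$, so (i) implies (ii). If (ii) holds and $\B$ is not reflexive, then $\B^*$ contains $c_0$ by Theorem~\ref{thm:nec}, which gives (iii). If $\B$ is reflexive, then $\B^*$ itself is exact. The other case of (iii) is Theorem~\ref{thm:exist}.
\end{proof}

\subsection{Spaces containing $L^1$}
The space $L^1$ contains a complemented $\ell^1$ but lacks the RNP. We show that here even two dimensional exact subspaces can be destroyed. The method of~\cite{KLMW} needs a norm whose norm attaining functionals have a small linear span, whereas $\NA(L^1)$ spans $L^\infty$. We replace smallness by the following pigeonhole principle.
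\begin{itemize}
\item[(P)] Given $k\in\N$ and an uncountable family of sets of positive measure in a $\sigma$-finite measure space, some $k$ members have an intersection of positive measure.
\end{itemize}
To see this, pass to an equivalent probability measure. For some $p\in\N$ infinitely many members have measure above $1/p$, and the sum of $pk$ of their indicators has integral above $k$.

We also need the norming functionals of a norm $\norm f=|f|+\norm{Rf}_Y$, where $|\cdot|$ is an equivalent norm and $R\colon\B\to Y$ is bounded. Embed $\B$ in $\B\oplus_1Y$ and apply the Hahn--Banach theorem, as in~\cite[Lemma 2.1]{KLMW}. Then every $L$ with $\norm L=1$ and $L(f)=\norm f$ has the form
\begin{equation}\label{eq:split}
L=g+R^*t,\qquad|g|\le1,\quad g(f)=|f|,\quad\norm t_{Y^*}\le1,\quad t(Rf)=\norm{Rf}_Y.
\end{equation}
The mechanism is easiest to see for a regulariser of elastic net type.

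\begin{proposition}
Let $\Gamma(s)=e^{-s^2}$ and $\eps>0$, and give $L^1(\R)$ the norm $\norm f_1+\eps\norm{\Gamma*f}_2$. For any two functionals, the exact solutions for all outputs together lie on countably many lines through $0$. Hence no subspace of dimension two or more is exact.
\end{proposition}

\begin{proof}
Suppose there are uncountably many pairwise non-proportional exact solutions. Changing signs, we may assume that each is positive on a set of positive measure. By (P) three of them, $f_1,f_2,f_3$, are positive on a common set $D$ of positive measure. By \eqref{eq:split} their norming functionals equal $1+\eps\Gamma*t_i$ on $D$, where $t_i=\Gamma*f_i/\norm{\Gamma*f_i}_2$. These functionals can be taken from the span of the two given ones. So for some $\lambda\in\R^3\setminus\{0\}$,
\[\sum_i\lambda_i+\eps\Gamma*\sum_i\lambda_it_i=0\quad\text{a.e. on }D.\]
The convolution is real analytic and vanishes at infinity, and convolution with $\Gamma$ is injective. Hence $\sum\lambda_i=0$ and $\sum\lambda_it_i=0$. Three distinct points of the unit sphere of $L^2$ are then collinear, which is impossible.
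\end{proof}

To treat any number of functionals we use a norm of the form introduced by Read~\cite{R}. The use of analytic functions to obtain independence follows~\cite{KLMW}. We first need a suitable norm to start from.

\begin{lemma}\label{lem:base}
Let $S\colon L^1[0,1]\to\B$ be an isomorphic embedding. There is an equivalent norm $|\cdot|$ on $\B$ such that for every $g\in\NA(\B,|\cdot|)$ the function $S^*g\in L^\infty$ is constant on a set of positive measure.
\end{lemma}

\begin{proof}
Scale $S$ so that $\norm{S\phi}\ge2\norm\phi_1$, and take $\overline{S(B_{L^1})+B_\B}$ as the new unit ball. Let $g$ attain its supremum on it at $\lim_k(S\phi_k+f_k)$, with $\phi_k\in B_{L^1}$ and $f_k\in B_\B$. Put $\psi=S^*g$. Then
\[\int\phi_k\psi\to\norm\psi_\infty,\qquad\limsup_{k,l\to\infty}\norm{\phi_k-\phi_l}_1\le1.\]
Suppose $|\psi|<\norm\psi_\infty$ almost everywhere. Then the measure of $D_\eta=\{|\psi|>\norm\psi_\infty-\eta\}$ tends to $0$ with $\eta$, while $\int_{D_\eta}|\phi_l|\to1$ for each $\eta>0$. This gives $\lim_l\norm{\phi_k-\phi_l}_1=\norm{\phi_k}_1+1$, which tends to $2$, a contradiction. So $\psi$ equals $\norm\psi_\infty$ or $-\norm\psi_\infty$ on a set of positive measure.
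\end{proof}

\begin{theorem}\label{thm:L1}
Let $\B$ contain a subspace $\B_0$ isomorphic to $L^1[0,1]$, and suppose that countably many functionals separate the points of $\B/\B_0$. Then $\B$ has an equivalent norm with the following properties.
\begin{enumerate}[(i)]
\item For every $m$ and all $L_1,\dots,L_m\in\B^*$, the outputs $y\in\R^m$ which have an exact solution lie on countably many lines through $0$. In particular no subspace of finite codimension greater than one is proximinal.
\item $\NA(\B)$ contains no two dimensional subspace.
\end{enumerate}
For $\B=L^1[0,1]$ and any $\eps>0$, the norm can be chosen between $\norm\cdot_1$ and $(1+\eps)\norm\cdot_1$.
\end{theorem}

The theorem applies to every separable space containing $L^1$. It also applies to the space of Radon measures on $[0,1]$, where the quotient is the space of singular measures.

\begin{proof}
\textbf{Part 1:} \textit{Construction of the norm.}\\
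Let $S\colon L^1[0,1]\to\B_0$ be an isomorphism and take $|\cdot|$ from Lemma~\ref{lem:base}. If $\B=L^1[0,1]$, the usual norm already has the required property, with $S$ the identity.

Take countably many functionals separating $\B/\B_0$, regarded as elements of $\B^*$, and add a preimage under $S^*$ of each monomial. The resulting family separates the points of $\B$. Let $(h_n)$ list its rational linear combinations, each infinitely often. Every $p_n=S^*h_n$ is a polynomial. By the Hahn--Banach theorem there are $v_n\in\B^*$ with
\[|v_n-h_n|\to0,\qquad(S^*v_n)(s)=p_n(s)+\frac1{s+n}.\]
Choose $r_n>0$ so that $\sum r_n|v_n|\le\eps$ and $r_n(1+|p_n(s)|)\le2^{-n}$ for all complex $s$ with $|s|\le n$. Define
\[\norm f=|f|+\sum_nr_n|v_n(f)|.\]
The sequence $(v_n)$ has two properties.
\begin{enumerate}[(a)]
\item \emph{If $t\in\ell^\infty$ and $S^*\sum r_nt_nv_n$ is constant on a set of positive measure, then $t=0$.} The function extends to a meromorphic function on $\mathbb C$ with residue $r_nt_n$ at $-n$. By the identity theorem it is constant, so all residues vanish.
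\item \emph{If $f_0,\dots,f_k$ are nonzero and pairwise non-proportional, there are $n,n'$ such that $v_n(f_i)v_{n'}(f_i)$ is negative for $i=0$ and positive for $i\ge1$.} On $F=\spn\{f_i\}$ take a functional which vanishes at $f_0$ and at no other $f_i$, and perturb it slightly in both directions. The restrictions of the $v_n$ are dense in $F^*$, so they realise both sign patterns.
\end{enumerate}

\noindent\textbf{Part 2:} \textit{Counting the solutions.}\\
Let $E=\spn\{L_1,\dots,L_m\}$. By \eqref{eq:split}, for each nonzero exact solution $f$ there is a functional
\[g+\sum_nr_nt_nv_n\in E\]
with $g\in\NA(\B,|\cdot|)$, $t\in\ell^\infty$, and $t_n=\sgn v_n(f)$ whenever $v_n(f)\ne0$. The function $S^*g$ is constant on a set $D_f$ of positive measure.

Suppose there are uncountably many pairwise non-proportional exact solutions. By (P) there are $f_0,\dots,f_m$ among them for which $D=\bigcap_iD_{f_i}$ has positive measure. Their $m+1$ functionals in $E$ satisfy a nontrivial linear relation with coefficients $\lambda_i$, and after relabelling $\lambda_0\ne0$. Apply $S^*$ to this relation and restrict to $D$. The terms coming from the functionals $g$ are constant there, so (a) gives
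\[\sum_i\lambda_it^{(i)}_n=0\quad\text{for all }n,\]
where $t^{(i)}$ is the sequence belonging to $f_i$. Subtracting the equations for the indices $n,n'$ from (b) gives $2\lambda_0=0$, a contradiction. This proves (i).

\medskip\noindent\textbf{Part 3:} \textit{Norm attaining functionals.}\\
By (b), any two non-proportional vectors receive opposite signs from some $v_n$, so the norm is strictly convex. Suppose that a plane $E$ lies in $\NA(\B)$. Its unit circle is covered by the closed sets $J(f)\cap E$ with $\norm f=1$, and these are disjoint by strict convexity. At least two of them are nonempty, and by Part 2 at most countably many are. This contradicts Sierpi\'nski's theorem that a continuum has no nontrivial countable partition into closed sets.
\end{proof}

\section{Conclusions}
Approximate representer theorems play different roles in the two spaces that motivated them. In $\ell^1$, whichever equivalent norm is used as the regulariser, they can be avoided by sampling from a suitable copy of $c_0$. By Theorem~\ref{thm:exist} the same holds for the trace class on a separable Hilbert space, the setting of nuclear norm regularisation. In $L^1$ an arbitrarily small change of norm makes them unavoidable, for every choice of two or more independent functionals and almost every output. In several classical families nothing between these extremes occurs.

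\begin{corollary}
Let $\B$ be separable and infinite dimensional. Suppose it is an $L^1(\mu)$ space, has an unconditional basis, or is a Lipschitz-free space. If $\B$ has the RNP, every equivalent norm admits a closed infinite dimensional exact subspace. Otherwise some equivalent norm admits no exact subspace of dimension two.
\end{corollary}

\begin{proof}
Such an $L^1(\mu)$ is isomorphic to $\ell^1$ or to $L^1[0,1]$. By James's theorems~\cite[Section 1.c]{LT}, a space with an unconditional basis either contains $c_0$, or is isomorphic to a separable dual which is reflexive or contains a complemented $\ell^1$. An infinite dimensional Lipschitz-free space contains a complemented $\ell^1$~\cite{CDW}, and it contains $L^1$ if it fails the RNP~\cite{AGPP}. Apply Theorem~\ref{thm:main} if $\B$ has the RNP and Theorem~\ref{thm:L1} if it contains $L^1$. If it contains $c_0$, then \cite[Theorem 4.1]{KLMW} gives a norm for which $\NA(\B)$ contains no plane.
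\end{proof}

\subsection{Optimality}
The RNP cannot be omitted from Theorem~\ref{thm:exist}, as $L^1$ shows. Nor can the complemented $\ell^1$, by Theorem~\ref{thm:main}. For instance the James space has codimension one in its bidual, and yet it has a norm with no closed infinite dimensional exact subspace.

The appearance of $c_0$ in the conclusion is forced too. By Theorem~\ref{thm:nec} there is a norm on $\ell^1$ for which every closed infinite dimensional exact subspace contains $c_0$.

Finally, one cannot in general ask $W$ to separate the points of $\B$. By Petunin and Plichko~\cite{PP}, a closed separating subspace of $\NA(\B)$ is an isometric predual of the separable space $\B$. For some norms no such predual exists~\cite{DJ}, so passing to a quotient is necessary.

\subsection{Future work}
Among separable spaces, we leave property (i) of Theorem~\ref{thm:main} undecided only for those which fail the RNP, contain a complemented $\ell^1$, and contain neither $c_0$ nor $L^1$. We do not know whether any such space has it.

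The exact subspace of Theorem~\ref{thm:exist} depends on the norm, and its construction rests on a transfinite slicing. It would be useful to find explicit exact subspaces for the structured sparsity norms used in practice, and to bound the cost of computing the corresponding solutions.

\begin{thebibliography}{99}
\bibitem{AGPP} R.~J. Aliaga, C. Gartland, C. Petitjean and A. Proch\'azka. Purely 1-unrectifiable metric spaces and locally flat Lipschitz functions. \emph{Trans. Amer. Math. Soc.} 375 (2022).
\bibitem{AMP} A. Argyriou, C.~A. Micchelli and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. \emph{J. Mach. Learn. Res.} 10 (2009).
\bibitem{AH} R.~M. Aron and P. H\'ajek. Odd degree polynomials on real Banach spaces. \emph{Positivity} 11 (2007).
\bibitem{BG} P. Bandyopadhyay and G. Godefroy. Linear structures in the set of norm-attaining functionals on a Banach space. \emph{J. Convex Anal.} 13 (2006).
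\bibitem{BP} C. Bessaga and A. Pe\l czy\'nski. On bases and unconditional convergence of series in Banach spaces. \emph{Studia Math.} 17 (1958).
\bibitem{CDW} M. C\'uth, M. Doucha and P. Wojtaszczyk. On the structure of Lipschitz-free spaces. \emph{Proc. Amer. Math. Soc.} 144 (2016).
\bibitem{DJ} W.~J. Davis and W.~B. Johnson. A renorming of nonreflexive Banach spaces. \emph{Proc. Amer. Math. Soc.} 37 (1973).
\bibitem{HHV} I. de la Higuera, F. Herrera and M.~V. Velasco. Featured reproducing kernel Banach spaces for learning and neural networks. arXiv:2602.07141.
\bibitem{DS} F. Dinuzzo and B. Sch\"olkopf. The representer theorem for Hilbert spaces: a necessary and sufficient condition. \emph{Adv. Neural Inf. Process. Syst.} 25 (2012).
\bibitem{FLP} V.~P. Fonf, J. Lindenstrauss and R.~R. Phelps. Infinite dimensional convexity. In \emph{Handbook of the Geometry of Banach Spaces I}. North-Holland, 2001.
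\bibitem{GM1} N. Ghoussoub and B. Maurey. The asymptotic-norming and the Radon--Nikod\'ym properties are equivalent in separable Banach spaces. \emph{Proc. Amer. Math. Soc.} 94 (1985).
\bibitem{GM2} N. Ghoussoub and B. Maurey. $H_\delta$-embeddings in Hilbert space and optimization on $G_\delta$-sets. \emph{Mem. Amer. Math. Soc.} 349 (1986).
\bibitem{Ja} R.~C. James. Uniformly non-square Banach spaces. \emph{Ann. of Math.} 80 (1964).
\bibitem{KLMW} V. Kadets, G. L\'opez, M. Mart\'in and D. Werner. Equivalent norms with an extremely nonlineable set of norm attaining functionals. \emph{J. Inst. Math. Jussieu} 19 (2020).
\bibitem{LT} J. Lindenstrauss and L. Tzafriri. \emph{Classical Banach Spaces I}. Springer, 1977.
\bibitem{M} M. Mart\'in. A Banach space whose set of norm-attaining functionals is algebraically trivial. \emph{J. Funct. Anal.} 288 (2025).
\bibitem{PP} Yu.~I. Petunin and A.~N. Plichko. Some properties of the set of functionals that attain a supremum on the unit sphere. \emph{Ukrain. Mat. Zh.} 26 (1974).
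\bibitem{R} C.~J. Read. Banach spaces with no proximinal subspaces of codimension 2. \emph{Israel J. Math.} 223 (2018).
\bibitem{Rm} M. Rmoutil. Norm-attaining functionals need not contain 2-dimensional subspaces. \emph{J. Funct. Anal.} 272 (2017).
\bibitem{S1} K. Schlegel. When is there a representer theorem? Reflexive Banach spaces. arXiv:1809.10284.
\bibitem{S2} K. Schlegel. Approximate representer theorems in non-reflexive Banach spaces. arXiv:1911.00433.
\bibitem{U} M. Unser. A unifying representer theorem for inverse problems and machine learning. \emph{Found. Comput. Math.} 21 (2021).
\bibitem{WX} R. Wang and Y. Xu. Representer theorems in Banach spaces: minimum norm interpolation, regularized learning and semi-discrete inverse problems. \emph{J. Mach. Learn. Res.} 22 (2021).
\end{thebibliography}

\appendix
\section{The slicing argument for Lemma~\ref{lem:GM}}\label{app:GM}
\textbf{Part 1:} \textit{One slice.}\\
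Fix $0<\eps\le1$. For a weak* compact convex set $A\subset B_{\B^{**}}$ let
\[C(A)=\{f\in\B:\dist(f,A)\le1\},\]
a closed bounded subset of $\B$. Suppose $C(A)\ne\emptyset$. By the RNP there are $u\in\B^*$ of norm one and $0<\rho\le\eps$ such that, with $s=\sup_{C(A)}u$, the slice $\Sigma=\{f\in C(A):u(f)>s-3\rho\}$ has diameter less than $\eps/2$. Put
\[a=s-1-\rho,\qquad A'=\{z\in A:z(u)\le a\}.\]
On $C(A')$ we have $u\le s-\rho$, so $C(A')$ is a proper subset of $C(A)$.

Choose $e\in\B$ with $\norm e\le1-\rho/2$ and $u(e)>1-\rho$, and choose $x\in\Sigma-e$. Let $z\in A\setminus A'$ and $f\in\B$ satisfy $\norm{z-f}<\rho/2$. Then $f+e\in C(A)$ and $u(f+e)>s-3\rho$. So $f+e\in\Sigma$ and $\norm{f-x}<\eps/2$. This shows
\begin{equation}\label{eq:slice}
z\in A\setminus A'\ \text{ and }\ \norm{z-x}\ge\eps\quad\Longrightarrow\quad\dist(z,\B)\ge\rho/2.
\end{equation}

\noindent\textbf{Part 2:} \textit{The sets $K_j$.}\\
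Let $A_0=B_{\B^{**}}$ and $A_{\nu+1}=A_\nu'$, with associated $u_\nu,a_\nu,x_\nu$, and take intersections at limit ordinals. The closed sets $C(A_\nu)$ decrease strictly in a separable space. So the process stops at a countable ordinal $\nu_*$ with $C(A_{\nu_*})=\emptyset$.

Do this for each $\eps=1,\frac12,\frac13,\dots$. For a countable set $G\subset B_{\B^*}$ let $\mathcal K(G)$ consist of the terminal sets $A_{\nu_*}$ together with all the sets
\[\{z\in A_\nu : z(u_\nu)\ge a_\nu+1/l,\ z(g)-g(x_\nu)\ge\eps\},\qquad\nu<\nu_*,\ l\in\N,\ g\in G.\]
This is a countable family of weak* compact convex sets, some possibly empty. Each has positive distance from $\B$, by \eqref{eq:slice} or because $C(A_{\nu_*})=\emptyset$.

Suppose that $G$ is symmetric and norming, so that $\norm f=\sup_{g\in G}g(f)$ for $f\in\B$. Let $z\in B_{\B^{**}}$ lie in no member of $\mathcal K(G)$. For each $\eps$ it lies in some $A_\nu\setminus A_{\nu+1}$, and then $|z(g)-g(x_\nu)|<\eps$ for all $g\in G$. As $G$ is norming, these points $x_\nu$ form a Cauchy sequence as $\eps\to0$. The limit agrees with $z$ on $G$ and so lies in $B_\B$. This is (i).

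\medskip\noindent\textbf{Part 3:} \textit{The set $G$.}\\
For each of the sets $K$ above fix $d_K>0$ with $2d_K<\dist(K,\B)$. If $P\subset\B$ is finite, the weak* compact convex set $\conv P-K$ misses $2d_KB_{\B^{**}}$. Separation in the weak* topology gives $u\in\B^*$ of norm one with $u(f)\ge z(u)+2d_K$ for all $f\in P$ and $z\in K$.

Start with a countable symmetric norming set $G_1\subset B_{\B^*}$ containing $G_0$. Obtain $G_{n+1}$ from $G_n$ by adding such a pair $\pm u$ for each $K\in\mathcal K(G_n)$ and each finite subset $P$ of a fixed countable dense subset of $\B$. Let $G=\bigcup_nG_n$, enumerate $\mathcal K(G)=\bigcup_n\mathcal K(G_n)$ as $K_1,K_2,\dots$, allowing repetitions, and put $d_j=d_{K_j}$. Approximating an arbitrary finite set to within $d_j$ gives (ii).\qed

\section{The function in Lemma~\ref{lem:tau}}\label{app:tau}
Aron and H\'ajek~\cite{AH} constructed odd polynomials which vanish on no infinite dimensional subspace. We do not need a polynomial, and can use terms of different smoothness instead. Put $g_n(L)=2^{-n}L(q_n)$, so that $|g_n(L)|\le|L|_2$, and define
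\[\tau_n(L)=\max_{0\le\lambda\le1}\big[2n\lambda^{2n-1}g_n(L)+(2n-1)(1-\lambda^{2n})|L|_2\big],\qquad\tau=\sum_{n\ge1}2^{-n}\tau_n.\]
Each $\tau_n$ is a supremum of weak* lower semicontinuous sublinear functions. For $|L|_2=1$ the maximum is attained at $\lambda=\max\{g_n(L),0\}$, so
\[\tau_n(L)=\max\{g_n(L),0\}^{2n}+2n-1.\]
Hence $0\le\tau_n\le2n|\cdot|_2$. It follows that $\tau$ is sublinear and weak* lower semicontinuous, with $0\le\tau\le4|\cdot|_2$.

The norm $|\cdot|_2$ comes from an inner product. Given a plane in $\B^*$, take an orthonormal basis $L,L'$ and put $L_\theta=\cos\theta\,L+\sin\theta\,L'$. Then $g_n(L_\theta)=\rho_n\cos(\theta-\theta_n)$ with numbers $0\le\rho_n\le1$, not all zero. With $\psi_n(t)=\sgn(t)\,t^{2n}$ we obtain
\[\tau(L_\theta)-\tau(-L_\theta)=\sum_n2^{-n}\psi_n\big(\rho_n\cos(\theta-\theta_n)\big).\]
Let $l$ be the first index with $\rho_l\ne0$. The terms with $n>l$ are of class $C^{2l}$, with $C^{2l}$ norms $O(2^{-n}n^{2l})$, so their sum is $C^{2l}$. The $l$-th term is not $C^{2l}$ at the zeros of $\cos(\theta-\theta_l)$. So the left hand side is not smooth in $\theta$, and $L\mapsto\tau(L)-\tau(-L)$ is not linear on the plane.\qed

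\end{document}
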